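\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}

\title{Adaptive Regulation to Unstable Invariant Sets:\\
a Sharp Quadratic Bound on Regulator Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive regulation to a set that attracts all nominal
trajectories but may be Lyapunov unstable. The plant has $m$ inputs and $d$
unknown constant parameters, which lie in a known ball and enter linearly
through the control channel. Its state and a bounded command signal are
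measured. Regulators are time-invariant differential equations with
continuous, piecewise $C^1$ right-hand sides, and their states must stay
bounded. We show that the problem is always solvable, without a Lyapunov
function or excitation, by a regulator with $d(d+1)/2+m+1$ states, of which
$d(d+1)/2$ are initialized exactly. The latter number is optimal: for a
polynomial plant with three states, driven by a command signal, no regulator
can do with fewer. The same number is needed to guarantee any rate of
convergence, however slow, for all bounded regressors in the scalar error
model of adaptive control. We also give an autonomous plant for which no
regulator works from all of its initial states.
\end{abstract}

\section{Introduction}

When the target of a control system is uniformly asymptotically stable,
matched parametric uncertainty is cheap to remove. A Lyapunov function and
one integrator per parameter suffice, and the integrators may start anywhere.
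\citet{TEL} asked what remains possible when the target is an invariant set
on which no asymptotic stability condition is imposed. They also treated the
size of the regulator as a measure of its merit. For $n$ plant states and $d$
parameters their scheme has $n+2d$ equations, which they compare with
$nd+d+n$ for the scheme of \citet{POM}. Two questions arise from their work.
Is attractivity of the target enough for adaptive regulation? If it is, how
many equations are needed?

Adaptation laws of gradient type leave a square-integrable mismatch in the
plant, and even vanishing perturbations can change the limit behavior of a
flow \citep{Thieme}. Schemes that store data do better. The event-triggered
least-squares regulator of \citet{KKK} removes the mismatch in finite time
without excitation. It allows unmatched parameters, but it is hybrid and uses
a Lyapunov function of a stable equilibrium. Exponential convergence under
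weak excitation conditions, or none, is obtained by \citet{MT}, \citet{GL}
and \citet{Shen}. These schemes carry a $d\times d$ matrix.

To our knowledge it has not been shown that regulation can require so many
states. The internal model principle gives bounds that are linear in $d$
\citep{FW}; see \citet{NW} for nonlinear regulators of minimal order.
Quadratic bounds are known in learning theory. Those of \citet{Raz} and
\citet{SSV} trade bits of memory against the number of samples, and that of
\citet{JA} concerns continuous summaries that reproduce ridge regression
exactly. They do not settle our question. A regulator has real-valued states
and unlimited time, it need not identify the parameters, and it may make any
finite number of errors.

The contribution of this paper is an answer to both questions for constant,
bounded, matched parameters that enter linearly. We work with time-invariant,
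continuous, piecewise $C^1$ regulators whose states stay bounded, and we allow
the plant to depend on a measured command signal. We call the number of exact
conditions on the initial state of a regulator its \emph{memory}. First, we
show that attractivity is enough, with memory $d(d+1)/2$ and only $m+1$
further states. Second, and this is the main result, we show that memory
$d(d+1)/2$ is necessary for one three-dimensional plant with a command
signal, whatever the structure of the regulator. In the worst case,
therefore, giving up stability costs as many states as a covariance matrix
has independent entries. Third, we show that even for an autonomous plant it
can be impossible to leave the initial state of the regulator free.

Section 2 states the problem. Section 3 contains the three theorems, followed
by the construction of the regulator (Subsections \ref{sec:design} and
\ref{sec:conv}), the dimension count (Subsection \ref{sec:count}) and the
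proofs of the lower bounds (Subsection \ref{sec:lower}). Section 4 concludes.

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\B$
is the open unit ball of $\R^d$, and $e_1$ is the first coordinate vector in
any dimension. A map is $PC^1$ if it is continuous and, locally, its value at
each point is that of one of finitely many $C^1$ maps, called its pieces. Such
maps are locally Lipschitz, are closed under composition, and include
saturations and dead zones. A map $\Psi$ is \emph{strictly differentiable} at
$p$ if $\Psi(p')-\Psi(p'')=\dd\Psi(p)(p'-p'')+o(|p'-p''|)$ as $p',p''\to p$.

\section{Problem formulation}

We consider plants
\begin{equation}\label{plant}
\dot x=f(x,r)+G\big(\phi(x,r)\theta+u\big),\qquad
x\in\R^n,\quad u\in\R^m,\quad\theta\in\R^d .
\end{equation}
The maps $f,\phi$ are $PC^1$, and the constant matrix $G$ has a left inverse
$G^+$. The vector $\theta$ is constant and unknown, with $|\theta|\le1$. Any
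known bound reduces to this one by scaling $\phi$. The \emph{command signal}
$r(t)$ is any continuous function with values in a given compact set. It is
measured, but it is not known in advance. Plants without $r$ are the
constant-parameter plants of \citet{TEL}.

A $PC^1$ feedback $u_0(x,r)$ is given. It defines the \emph{nominal system}
\begin{equation}\label{nominal}
\dot x=f_0(x,r):=f(x,r)+Gu_0(x,r).
\end{equation}

\begin{assume}\label{as:bounded}
For every command signal, every solution of \eqref{nominal} is bounded in
forward time.
\end{assume}

\begin{assume}\label{as:attract}
There is a compact set $\Omega^*$ such that, for every command signal, every
solution of \eqref{nominal} tends to $\Omega^*$ as $t\to\infty$.
\end{assume}

Neither stability nor uniformity of convergence is assumed.

\begin{defn}
A \emph{regulator} is a system
\begin{equation}\label{reg}
\dot z=F_z(x,r,z),\qquad u=F_u(x,r,z),\qquad z\in\R^N,
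\end{equation}
with globally defined $PC^1$ maps $F_z,F_u$, together with a set $I$ of
permitted initial states $(x(0),z(0))$. The set $I$ is a $C^1$ submanifold of
$\R^n\times\R^N$ that projects onto $\R^n$. The \emph{order} of the regulator
is $N$, and its \emph{memory} is $\mu=\operatorname{codim}I$.
\end{defn}

Since $\dim I\ge n$, we always have $N\ge\mu$. If $z(0)$ is a prescribed
$C^1$ function of $x(0)$, then $\mu=N$. If $z(0)$ is free, then $\mu=0$.

\begin{defn}
A regulator \emph{solves the regulation problem} if, for every
$|\theta|\le1$, every command signal and every initial state in $I$, the
solution $(x,z)$ of \eqref{plant}, \eqref{reg} is bounded on $[0,\infty)$ and
$x(t)\to\Omega^*$.
\end{defn}

Suppose for comparison that $\Omega^*$ is globally asymptotically stable,
uniformly in $r$. Then there is a smooth Lyapunov function $V$ \citep{LSW},
and the classical law $u=u_0-\phi\hat\theta$,
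$\dot{\hat\theta}=(G\phi)^T\nabla V$ solves the problem with order $d$ and
memory $0$. Our question is what order and memory are needed under
Assumptions \ref{as:bounded} and \ref{as:attract} alone.

\section{Main Results}

The upper and lower bounds rest on the same count. An unstable target can
amplify an error that is made late enough, however small it is. The regulator
must therefore be able to learn linear equations for $\theta$ exactly. Each
new equation cuts the set of possible parameters by a hyperplane, and a
hyperplane in a space of dimension $j$ is described by $j$ numbers. The flow
of a differential equation is invertible, so the earlier descriptions cannot
be erased. The total is $d+(d-1)+\dots+1$.

\begin{thm}\label{th:upper}
Let plant \eqref{plant} satisfy Assumption \ref{as:bounded}, and let
$\gamma>0$. There is a regulator of order $d(d+1)/2+m+1$ and memory
$d(d+1)/2$ such that, for every $|\theta|\le1$, every command signal and every
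permitted initial state:

1) the closed-loop solution is bounded on $[0,\infty)$;

2) there is a solution $x^*$ of \eqref{nominal} with the same command signal,
defined for all large $t$, such that $|x(t)-x^*(t)|=O(e^{-\gamma t})$;

3) if Assumption \ref{as:attract} holds, then $x(t)\to\Omega^*$.
\end{thm}

For the converse, let $r=(r_0,\rho)$ take values in
$[-1,3]\times\overline\B$, let $u_0=0$, and consider
\begin{equation}\label{hard}
\begin{aligned}
\dot x_1&=-x_1+\rho^T\theta+u,\\
\dot x_2&=(r_0-x_2^2)\,x_2,\\
\dot x_3&=(r_0-1-x_2^2-x_3^2)\,x_3+x_1^2 .
\end{aligned}
\end{equation}
The target is
\[
\Omega^*=\{x:\ x_1=0,\ x_2x_3=0,\ |x_2|\le2,\ |x_3|\le2\},
\]
which is forward invariant for the nominal system.

\begin{thm}\label{th:lower}
Let $d\ge1$.

1) Plant \eqref{hard} satisfies Assumptions \ref{as:bounded} and
\ref{as:attract}. Every regulator that solves its regulation problem has
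$N\ge\mu\ge d(d+1)/2$.

2) Let $b(t)>0$ be any function tending to zero. Suppose that a regulator for
the scalar plant $\dot x_1=-x_1+\rho^T\theta+u$ gives a bounded solution with
$x_1(t)=O(b(t))$ for every $|\theta|\le1$, every command signal $\rho$ with
values in $\overline\B$ and every permitted initial state. The implied
constant may depend on all three. Then $N\ge\mu\ge d(d+1)/2$.

Both bounds hold even if the regulator is required to work only for
$C^\infty$ command signals with every derivative bounded.
\end{thm}

Theorem \ref{th:upper} attains both bounds on $\mu$, the second with
$b(t)=e^{-t}$. Hence the least memory that suffices for all plants satisfying
the two assumptions is exactly $d(d+1)/2$. For single-input plants the least
order that always suffices exceeds this number by at most $2$.

\begin{thm}\label{th:aut}
There is a $C^\infty$ plant \eqref{plant} without command signal, with $n=7$
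and $m=d=1$, that satisfies Assumptions \ref{as:bounded} and \ref{as:attract}
and whose regulation problem is solved by no regulator with
$I=\R^n\times\R^N$. This holds for every $N$, even if $F_z,F_u$ are only
required to be locally Lipschitz.
\end{thm}

\subsection{Design of the Adaptation Algorithm}\label{sec:design}

The algorithm passes through at most $d+1$ estimates, as does that of
\citet{KKK}. A scalar variable $s$ selects the current estimate, in the
spirit of \citet{Mart}. To avoid measuring $\dot x$, we realize $s$ in finite
form, as an integral plus a function of the state \citep{Tyukin,AO}. The new
point is that $s$ also serves as the right-hand side of every stored equation.
This is what brings the memory down to $d(d+1)/2$.

\emph{Error signal.} Let $\operatorname{Lip}(x,r)$ be the Lipschitz constant
of $f_0(\cdot,r)$ on the closed unit ball around $x$. Choose a smooth function
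$\lambda(x)$ such that, for all values of the command signal,
\begin{equation}\label{gain}
\lambda(x)\ge1+3\gamma+|\phi(x,r)|+|f_0(x,r)|+6\operatorname{Lip}(x,r).
\end{equation}
With $\hat\theta$ to be defined below, put
\begin{equation}\label{filter}
u=u_0-\phi\hat\theta,\qquad\sigma=G^+x-\eta,\qquad
\dot\eta=G^+f_0+\lambda(1+|\sigma|^2)\sigma,
\end{equation}
and
\[
W=\frac{|\sigma|^2}{1+|\sigma|^2},\qquad
\omega=\frac{2\phi^T\sigma}{(1+|\sigma|^2)^2}.
\]
Then $0\le W<1$, $|\omega|\le\lambda$, and
\begin{equation}\label{sigma}
\dot\sigma=-\lambda(1+|\sigma|^2)\sigma+\phi(\theta-\hat\theta),\qquad
\dot W=-2\lambda W+\omega^T(\theta-\hat\theta).
\end{equation}

\emph{Selector.} Let $P(\tau)=\tau^2(3-2\tau)$ on $[0,1]$, extended by $0$ to
the left and by $1$ to the right. Write $\tau_j=s-2(j-1)$ for $j=1,\dots,d$,
and define
\[
g(s)=\begin{cases}
-s,&s\le0,\\
P(\tau_j),&0\le\tau_j\le1,\\
2-\tau_j,&1\le\tau_j\le2,\\
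0,&s\ge2d.
\end{cases}
\]
The function $g$ is nonnegative and $PC^1$, with Lipschitz constant $3/2$. Set
\begin{equation}\label{clock}
s=\zeta+W,\qquad\dot\zeta=\lambda\big(2W+g(s)\big).
\end{equation}
Then $\zeta$ is nondecreasing, and by \eqref{sigma}
\begin{equation}\label{sdot}
\dot s=\omega^T(\theta-\hat\theta)+\lambda g(s).
\end{equation}

\emph{Registers.} The remaining states are $v_j\in\R^{d-j+1}$, $j=1,\dots,d$.
For $v$ outside the ray $(-\infty,0]e_1$, take the matrix of the reflection in
the hyperplane orthogonal to $v/|v|+e_1$. Delete its first column and call the
result $H(v)$. The columns of $H(v)$ form an orthonormal basis of $v^\perp$.
Starting from $U_0=I_d$ and $c_0=0$, define
\begin{equation}\label{flag}
U_j=U_{j-1}H(v_j),\qquad
c_j=c_{j-1}+U_{j-1}\frac{(1-2e_1^Tv_j)\,v_j}{|v_j|^2}.
\end{equation}
Put $\theta_j=c_j-2U_je_1$ for $0\le j<d$, and $\theta_d=c_d$. These formulas
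will be needed only on the closed set
\begin{equation}\label{cone}
2e_1^Tv_j+|v_j|\ge1,
\end{equation}
which is disjoint from the ray. We multiply the two functions of $v_j$ in
\eqref{flag} by a smooth cutoff that equals $1$ on this set and vanishes near
the ray. All $U_j$ and $\theta_j$ are then globally smooth functions of the
registers. The algorithm is completed by
\begin{equation}\label{alg}
\dot v_j=P'(\tau_j)\big(U_{j-1}^T\omega+\lambda v_j\big),\qquad
\hat\theta=\theta_0+\sum_{j=1}^dP(\tau_j-1)(\theta_j-\theta_{j-1}).
\end{equation}
The permitted initial states are those with $v_1=0,\dots,v_d=0$ and
$\zeta<-1$, while $x$ and $\eta$ are arbitrary. Equations \eqref{filter},
\eqref{clock}, \eqref{alg} thus define a regulator of order $d(d+1)/2+m+1$ and
memory $d(d+1)/2$.

Call level $j$ \emph{correct} if $U_j$ has orthonormal columns and
$c_j=(I_d-U_jU_j^T)\theta$. Level $0$ is correct. Since $U_d$ has no columns,
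correctness of level $d$ means $\theta_d=\theta$. At a correct level $j<d$,
\begin{equation}\label{alpha}
\theta-\theta_j=U_j\alpha_j,\qquad
\alpha_j:=U_j^T\theta+2e_1,\qquad|\alpha_j-2e_1|\le1.
\end{equation}

\begin{lem}\label{lem:inv}
Along a closed-loop solution with permitted initial state, level $j-1$ is
correct whenever $\tau_j\ge0$, and level $j$ is correct whenever $\tau_j\ge1$.
Consequently $|\theta-\hat\theta|\le3$ at all times, and $\hat\theta=\theta$
whenever $s\ge2d$.
\end{lem}

\begin{proof}
Suppose first that level $j-1$ is correct and $v_j^T\alpha_{j-1}=1$. Then
\eqref{cone} follows from \eqref{alpha}, and
$1-2e_1^Tv_j=(U_{j-1}v_j)^T\theta$. So $c_j-c_{j-1}$ is the orthogonal
projection of $\theta$ on the line spanned by $U_{j-1}v_j$, and level $j$ is
correct.

We have $s(0)<0$. Let $t_j$ be the first time at which $\tau_j=0$, if there is
one. We prove by induction on $j$ that, for $t\ge t_j$, level $j-1$ is correct
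and
\begin{equation}\label{invariant}
v_j^T\alpha_{j-1}=P(\tau_j).
\end{equation}
For $t\ge t_j$ we have $s(t)\ge\zeta(t)\ge\zeta(t_j)>2(j-1)-1$. Hence
$\tau_i>1$ for all $i<j$, and $v_1,\dots,v_{j-1}$ are constant. The induction
hypothesis and the first paragraph show that level $j-1$ is correct. Moreover,
$U_{j-1}$ and $\alpha_{j-1}$ are constant. Whenever $P'(\tau_j)\ne0$ we have
$\hat\theta=\theta_{j-1}$ and $g(s)=P(\tau_j)$. Therefore \eqref{sdot},
\eqref{alg} and \eqref{alpha} give
\[
\frac{\dd}{\dd t}\big(v_j^T\alpha_{j-1}-P(\tau_j)\big)
=\lambda P'(\tau_j)\big(v_j^T\alpha_{j-1}-P(\tau_j)\big).
\]
Since $v_j(t_j)=0$, this proves \eqref{invariant}, and with it the first
assertion. The second follows because $\hat\theta$ is always a convex
combination of estimates $\theta_j$ from correct levels.
\end{proof}

\subsection{Convergence (proof of Theorem \ref{th:upper})}\label{sec:conv}

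Let $[0,t_+)$ be the maximal interval of existence. We use
$\Lambda=\int_0^t\lambda(x(t'))\,\dd t'$ as a new time variable.

\begin{lem}\label{lem:decay}
The variable $\Lambda$ ranges over $[0,\infty)$, the states
$\zeta,v_1,\dots,v_d$ are bounded, and $|\sigma|=O(e^{-\Lambda/3})$.
\end{lem}

\begin{proof}
By \eqref{gain}, \eqref{sigma} and Lemma \ref{lem:inv}, $\sigma$ is bounded.
So are the derivatives of $\sigma$, $x$ and $\zeta$ with respect to $\Lambda$.
Also
\begin{equation}\label{vgrowth}
|\dd v_j/\dd\Lambda|\le P'(\tau_j)(1+|v_j|).
\end{equation}
If $\Lambda$ were bounded, then $t_+$ would be finite and the whole solution
bounded, which is impossible.

We claim that $\zeta$ has a finite limit $\zeta_\infty$, with
$g(\zeta_\infty)=0$ and $\zeta_\infty-\zeta=O(e^{-\Lambda})$. If $\zeta$
reaches $2d$, then from that time on $\hat\theta=\theta$ and
$\dd\zeta/\dd\Lambda=2W=-\dd W/\dd\Lambda$, which gives the claim. Otherwise
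$\zeta$ has a limit $\zeta_\infty\le2d$. The Lipschitz bound on $g$ gives
\[
\dd\zeta/\dd\Lambda=2W+g(\zeta+W)\ge g(\zeta).
\]
Hence $g(\zeta_\infty)=0$, so $\zeta_\infty\in\{0,2,\dots,2d\}$. Eventually
$g(\zeta)=\zeta_\infty-\zeta$, and the claim follows.

It follows that $\int_\Lambda^\infty2W\le\zeta_\infty-\zeta=O(e^{-\Lambda})$.
As $\sigma$ is bounded and Lipschitz in $\Lambda$, this integral is at least a
positive constant times $|\sigma(\Lambda)|^3$. This proves the bound on
$\sigma$. Finally, $P'(\tau_j)$ vanishes at $s=\zeta_\infty$, so
$P'(\tau_j)\le6|s-\zeta_\infty|$. The right-hand side is integrable in
$\Lambda$, and \eqref{vgrowth} shows that $v_j$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We use the Lyapunov--Perron argument for asymptotic phase; compare
\citet{Hirsch}. By \eqref{plant}, \eqref{filter} and \eqref{sigma},
\[
\frac{\dd}{\dd\Lambda}(x-G\sigma)
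=\frac{f_0(x,r)}{\lambda(x)}+(1+|\sigma|^2)G\sigma .
\]
Hence $x^*=x+y$ solves \eqref{nominal} in the original time if
\begin{equation}\label{LP}
y(\Lambda)=-G\sigma(\Lambda)+\int_\Lambda^\infty(1+|\sigma|^2)G\sigma
-\int_\Lambda^\infty\frac{f_0(x+y,r)-f_0(x,r)}{\lambda(x)} .
\end{equation}
Consider continuous functions on $[\Lambda_0,\infty)$ with the norm
$\|y\|=\sup e^{\Lambda/3}|y(\Lambda)|$. By Lemma \ref{lem:decay}, the sum of
the first two terms has norm at most some $C_0$ independent of $\Lambda_0$.
Choose $\Lambda_0$ with $2C_0e^{-\Lambda_0/3}\le1$. On the ball
$\|y\|\le2C_0$ the last integrand has Lipschitz constant at most $1/6$ in $y$,
by \eqref{gain}. The right-hand side of \eqref{LP} therefore maps this ball
into itself and is a contraction with constant $1/2$.

Its fixed point gives a nominal solution $x^*$ on an interval $[t_0,t_+)$ with
$|x-x^*|=O(e^{-\Lambda/3})$. By Assumption \ref{as:bounded}, applied to the
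shifted command signal, $x^*$ is bounded. Thus $x$ and $\eta=G^+x-\sigma$ are
bounded. With Lemma \ref{lem:decay} this gives $t_+=\infty$ and statement 1).
Statement 2) follows from $\Lambda\ge3\gamma t$, and it implies statement 3).
\end{proof}

\subsection{Dimension Count}\label{sec:count}

We now show that a regulator with small memory cannot know $\theta$ exactly on
any open set of histories, however long they are. Three earlier ideas lie
behind the argument: following the set of parameters compatible with the
memory \citep{Raz}, measuring information in smooth computation by ranks
\citep{Abelson}, and the impossibility of erasure in reversible computation
\citep{Bennett}.

The first two lemmas deal with the lack of smoothness. For $C^1$ regulators
they reduce to smooth dependence on parameters and the constant rank theorem.

\begin{lem}\label{lem:strict}
Let $V(t,Y)$ be $PC^1$ and let $Y_0(p)$ be $C^1$. Suppose that the solution
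$Y(t,p)$ of $\dot Y=V(t,Y)$, $Y(0)=Y_0(p)$, exists on $[0,T]$ for all $p$ in
an open subset of a Euclidean space. Then for almost every such $p$ all the
maps $Y(t,\cdot)$, $0\le t\le T$, are strictly differentiable at $p$.
\end{lem}

\begin{proof}
The statement is local in $p$. By compactness we may assume that $Y$ is
Lipschitz and that finitely many $C^1$ pieces $V_i$ represent $V$ near the
trajectories. Call a piece active at a point if it equals $V$ there. Two
Lipschitz maps have the same derivative almost everywhere on the set where
they agree. Apply this to the maps $V_i(t,Y(t,p))$, and use the theorems of
Rademacher and Fubini. For almost every $p$ we find that, for almost every
$t$, the derivative $J(t)=\partial_pY(t,p)$ exists and
\[
\Gamma(t):=\partial_YV_i(t,Y(t,p))\,J(t)
\]
is the same for all pieces active at $(t,Y(t,p))$. Fix such a $p$.

Let $p'_\nu\ne p''_\nu$ both tend to $p$, and put
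\[
w_\nu=\frac{p'_\nu-p''_\nu}{|p'_\nu-p''_\nu|},\qquad
\Delta_\nu(t)=\frac{Y(t,p'_\nu)-Y(t,p''_\nu)}{|p'_\nu-p''_\nu|}.
\]
Then $\dot\Delta_\nu=K_\nu\Delta_\nu$, where $K_\nu(t)$ is an average of
Jacobians of active pieces along the segment joining the two solutions. These
matrices are uniformly bounded. A piece that is active at points arbitrarily
close to $(t,Y(t,p))$ is active at that point. Hence $K_\nu J\to\Gamma$ almost
everywhere.

First take $p''_\nu=p$ and $w_\nu$ constant. Dominated convergence gives
$J(t)=\dd Y_0(p)+\int_0^t\Gamma$ for almost every $t$. Define $J$ by this
formula for every $t$. For general sequences we then have
\[
\frac{\dd}{\dd t}(\Delta_\nu-Jw_\nu)
=K_\nu(\Delta_\nu-Jw_\nu)+(K_\nu J-\Gamma)w_\nu ,
\]
with initial values tending to zero. By Gronwall's inequality and dominated
convergence, $\Delta_\nu-Jw_\nu\to0$ uniformly on $[0,T]$.
\end{proof}

We use two standard facts about a map that is strictly differentiable at $p$
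\citep{DR}. If its derivative is invertible, it is a bi-Lipschitz chart near
$p$, and its inverse is differentiable at the image of $p$. If its derivative
is onto, it maps each neighborhood of $p$ onto a neighborhood of the image of
$p$.

\begin{lem}\label{lem:rank}
Let $\Psi$ be Lipschitz near $p$ and strictly differentiable at $p$, and let
$\rank\dd\Psi\le\rank\dd\Psi(p)$ almost everywhere near $p$.

1) If a linear map $\pi$ is injective on the range of $\dd\Psi(p)$, then for
$p',p''$ near $p$ the equality $\pi\Psi(p')=\pi\Psi(p'')$ implies
$\Psi(p')=\Psi(p'')$.

2) Every vector in $\ker\dd\Psi(p)$ is the velocity at $p$ of a curve on which
$\Psi$ is constant.
\end{lem}

\begin{proof}
After composing $\pi$ with another linear map, we may assume that it maps the
range of $\dd\Psi(p)$ bijectively onto its target space. Let $\pi_0$ be the
orthogonal projection onto $\ker\dd\Psi(p)$. Then $\chi=(\pi\Psi,\pi_0)$ is a
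bi-Lipschitz chart near $p$. By the rank bound,
$\ker\dd\Psi=\ker\dd(\pi\Psi)$ almost everywhere near $p$. So the derivative
of the Lipschitz map $\Psi\circ\chi^{-1}$ in the second group of variables
vanishes almost everywhere. On a small box this map does not depend on those
variables, which gives both statements.
\end{proof}

Now fix a regulator for either plant of Theorem \ref{th:lower}, and assume
that its solutions exist for all $t\ge0$ for the smooth signals in that
theorem. For the scalar plant, ignore $r_0,x_2,x_3$ in what follows. Let
$q=n+N-\mu$. Choose $C^1$ coordinates $\xi\in\Xi\subset\R^q$ on a nonempty
open piece of $I$ where $x_2,x_3>0$. These two inequalities persist in time
under any control.

A \emph{schedule} with $k$ blocks consists of times $0=T_0<\dots<T_k$ and
smooth functions $r_0:[0,T_k]\to[-1,3]$ and $\beta:[0,T_k]\to[0,1]$, with
$(r_0,\beta)=(-1,0)$ near every $T_i$. A \emph{scenario} is a point
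\[
p=(\theta,\xi,a_1,\dots,a_k)\in\B\times\Xi\times\B^k .
\]
It specifies the parameter, the initial state, and the regressor
$\rho(t)=\beta(t)a_i$ on $[T_{i-1},T_i]$. Let $X_i(p)\in\R^{n+N}$ be the
closed-loop state at time $T_i$. Then $X_{i-1}$ does not depend on $a_i$.
Solving the closed-loop equation forward and backward on block $i$ gives the
following property.
\begin{quote}
(R)\quad The state $X_i$ is determined by $X_{i-1}$, $a_i$ and $a_i^T\theta$.
For fixed $a_i$ and $a_i^T\theta$, the map $X_{i-1}\mapsto X_i$ is locally
bi-Lipschitz.
\end{quote}

\begin{lem}[Indistinguishable scenarios]\label{lem:collision}
Let $\mu<d(d+1)/2$. For every schedule, every nonempty open set of scenarios
contains two points $p^+,p^-$ with $X_k(p^+)=X_k(p^-)$ and
$\theta^+\ne\theta^-$.
\end{lem}

\begin{proof}
\emph{Step 1: a base point.} Apply Lemma \ref{lem:strict}, with the scenario
included as a constant state. All $X_i$ are strictly differentiable at almost
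every point of the open set. Among these points choose $p$ to maximize the sum
of the ranks of the derivatives of the maps $X_i$ and $(X_i,\theta)$,
$0\le i\le k$. By strict differentiability, the derivatives at nearby points
are close to those at $p$, so none of the ranks is smaller there. By
maximality, none is larger at almost every nearby point. Thus Lemma
\ref{lem:rank} applies at $p$ to all these maps.

Write tangent vectors at $p$ as
$\delta p=(\delta\theta,\delta\xi,\delta a_1,\dots,\delta a_k)$, and define
\begin{align*}
\cL_i&=\{\delta\theta:\ \delta p\in\ker\dd X_i\},&\ell_i&=\dim\cL_i,\\
\cM_i&=\{\delta p\in\ker\dd X_i:\ \delta\theta=0\},&D_i&=q+kd-\dim\cM_i,\\
\cA_i&=\{\delta a_i:\ \delta p\in\cM_i\}.
\end{align*}
Here $\ell_i$ counts the parameter directions that are still unknown at time
$T_i$. The number $D_i$ is the rank of $X_i$ for fixed $\theta$. Initially
$\ell_0=d$ and $D_0=q$.

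\emph{Step 2: one block.} By (R), a tangent vector with $\delta a_i=0$ and
$a_i^T\delta\theta=0$ lies in $\ker\dd X_i$ if and only if it lies in
$\ker\dd X_{i-1}$. Since $X_{i-1}$ does not depend on $a_i$, it follows that
\begin{equation}\label{Ldrop}
\cL_i\supseteq\cL_{i-1}\cap a_i^\perp,\qquad\ell_i\ge\ell_{i-1}-1 .
\end{equation}
It also follows that $\cM_i$ and $\cM_{i-1}$ have the same intersection with
$\{\delta a_i=0\}$. This intersection has codimension $\dim\cA_i$ in $\cM_i$
and codimension $d$ in $\cM_{i-1}$. Therefore
\begin{equation}\label{Dgrow}
D_i-D_{i-1}=d-\dim\cA_i\ge0 .
\end{equation}

\emph{Step 3: the cost of a new equation.} We claim that
\begin{equation}\label{claim}
\ell_i=\ell_{i-1}-1\quad\Longrightarrow\quad\cA_i\perp\cL_i .
\end{equation}
Under this hypothesis, \eqref{Ldrop} shows that
$\cL_i=\cL_{i-1}\cap a_i^\perp$ is a hyperplane in $\cL_{i-1}$. Let $\Pi$ be
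the orthogonal projection of $\R^d$ onto $\cL_i$. Let $\pi$ be the orthogonal
projection of $\R^{n+N}$ onto the range of $\dd X_{i-1}(p)$. Regard both as
maps onto their ranges, and consider
\[
Q=(\pi X_{i-1},\ a_i,\ a_i^T\theta,\ \Pi\theta).
\]
The derivative of its first two components is onto. On the kernel of that
derivative, $\delta\theta$ ranges over $\cL_{i-1}$, which $(a_i^T,\Pi)$ maps
bijectively onto $\R\times\cL_i$. Hence $\dd Q(p)$ is onto.

Take $\delta a\in\cA_i$ and $w\in\cL_i$. Part 2) of Lemma \ref{lem:rank} gives
two curves through $p$. On the first, $p_1(\varepsilon)$, the map
$(X_i,\theta)$ is constant, and the $a_i$-component $a(\varepsilon)$ has
velocity $\delta a$. On the second, $p_2(\varepsilon')$, the map $X_i$ is
constant, and the $\theta$-component $\theta(\varepsilon')$ has velocity $w$.
For all small $\varepsilon,\varepsilon'$ there is a scenario $p^\circ$ near
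$p$ with
\[
Q(p^\circ)=\big(\pi X_{i-1}(p_1(\varepsilon)),\ a(\varepsilon),\
a(\varepsilon)^T\theta,\ \Pi\theta(\varepsilon')\big).
\]
Part 1) of Lemma \ref{lem:rank} gives
$X_{i-1}(p^\circ)=X_{i-1}(p_1(\varepsilon))$. By (R),
\[
X_i(p^\circ)=X_i(p_1(\varepsilon))=X_i(p)=X_i(p_2(\varepsilon')).
\]
The linear map $(\mathrm{id},\Pi)$ is injective on the range of
$\dd(X_i,\theta)(p)$, by the definition of $\cL_i$. Another application of
part 1) shows that the $\theta$-component of $p^\circ$ is
$\theta(\varepsilon')$. The second and third components of $Q(p^\circ)$ now
give
\[
a(\varepsilon)^T\big(\theta(\varepsilon')-\theta\big)=0 .
\]
Differentiating at zero, first in $\varepsilon'$ and then in $\varepsilon$, we
obtain $\delta a^Tw=0$. This proves \eqref{claim}.

\emph{Step 4: summation.} Suppose that $\ell_k=0$. By \eqref{Ldrop}, for each
$j=0,\dots,d-1$ there is a block with $\ell_{i-1}=j+1$ and $\ell_i=j$. On that
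block $D_i-D_{i-1}\ge j$, by \eqref{Dgrow} and \eqref{claim}. On the other
blocks $D_i$ does not decrease. Hence $D_k\ge q+d(d-1)/2$. Since $\ell_k=0$,
we also have $\ker\dd X_k=\cM_k$, and so
\[
n+N\ge\rank\dd X_k=D_k+d\ge q+\frac{d(d+1)}2 .
\]
This contradicts $\mu<d(d+1)/2$. Therefore $\ell_k\ge1$. Part 2) of Lemma
\ref{lem:rank} gives a curve through $p$ on which $X_k$ is constant and
$\theta$ has nonzero velocity. Take $p$ and a nearby point of this curve.
\end{proof}

\subsection{Amplification of Errors (proof of Theorems \ref{th:lower},
\ref{th:aut})}\label{sec:lower}

The next two lemmas show that ignorance of $\theta$ forces an error in $x_1$,
and that plant \eqref{hard} can amplify such an error.

\begin{lem}\label{lem:error}
Let $F_z,F_u$ be locally Lipschitz. Suppose that two closed-loop solutions,
with parameters $\theta^\pm$ and the same signal $r$, coincide at time $t_1$
and stay in the ball of radius $R$ on $[t_1,t_1+T]$. Then
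\[
\int_{t_1}^{t_1+T}\Big(\int_{t_1}^t\rho^T(\theta^+-\theta^-)\Big)^2\dd t
\le C\int_{t_1}^{t_1+T}(x_1^+-x_1^-)^2\,\dd t,
\]
where $C$ depends only on the closed-loop equations, $R$ and $T$.
\end{lem}

\begin{proof}
The parameter enters only the equation for $x_1$. By Gronwall's inequality,
the differences of all other states at time $t$ are at most
$C_1\int_{t_1}^t|x_1^+-x_1^-|$. Integrating the equation for $x_1$ gives
\[
\Big|\int_{t_1}^t\rho^T(\theta^+-\theta^-)\Big|
\le|x_1^+(t)-x_1^-(t)|+C_2\int_{t_1}^t|x_1^+-x_1^-| .
\]
Square this inequality, integrate, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:amplify}
For all $\kappa\in(0,1]$ and $T>0$ there is $\delta>0$ with the following
property. Let a solution of \eqref{hard}, under any control, satisfy
\[
0<x_2(t_1)\le\delta,\qquad x_3(t_1)>0,\qquad
\int_{t_1}^{t_1+T}x_1^2\ge\kappa .
\]
Let $r_0=3$ from time $t_1+T$ until the first time $t_2>t_1$ at which
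$x_2=1/2$. Then $t_2\le t_1+3T+\log(1/x_2(t_1))$ and $x_3(t_2)\ge1$.
\end{lem}

\begin{proof}
Since $\dot x_2\le3x_2$, we have $t_2-t_1\ge\frac13\log\frac1{2\delta}$, which
exceeds $T$ for small $\delta$. On $[t_1,t_1+T]$ we have $\dot x_2\ge-2x_2$,
and on $[t_1+T,t_2]$ we have $\dot x_2\ge x_2$. This gives the upper bound on
$t_2$.

Before time $t_2$, the inequality $x_3\le1$ implies
$\dot x_3\ge-4x_3+x_1^2$. Hence $x_3(t_1+T)\ge\kappa e^{-4T}$. On
$[t_1+T,t_2]$, the inequality $x_3\le1$ implies $\dot x_3\ge\frac34x_3$. So
$x_3$ reaches $1$ within a time depending only on $\kappa$ and $T$, and it
does not fall below $1$ again before $t_2$. It remains to take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Consider first the nominal system of \eqref{hard}. We have
$x_1=x_1(0)e^{-t}$, and the cubic terms give $|x_2|,|x_3|\le2$ for large $t$.
If $x_2(0)=0$, then $x_2\equiv0$ and $x\to\Omega^*$. Otherwise
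$\frac{\dd}{\dd t}x_2^{-2}\le2x_2^{-2}+2$, so $1/|x_2|=O(e^t)$. Then
\[
\frac{\dd}{\dd t}\frac{x_3}{x_2}
=-(1+x_3^2)\frac{x_3}{x_2}+\frac{x_1^2}{x_2},
\qquad\frac{x_1^2}{x_2}=O(e^{-t}).
\]
Thus $x_3/x_2\to0$ and $x_3\to0$. Both assumptions hold.

Suppose that a regulator with $\mu<d(d+1)/2$ solves the problem. We add blocks
to a schedule one at a time. Together with them we construct nonempty open
sets $O_k$ of scenarios, starting from $O_0=\B\times\Xi$, such that
\begin{itemize}
\item[(a)] the closure of $O_{k+1}$ is a compact subset of $O_k\times\B$;
\item[(b)] every scenario in $O_{k+1}$ has $\min(x_2,x_3)>1/4$ at some time
in block $k+1$.
\end{itemize}
Fix a smooth pulse $\beta_0:\R\to[0,1]$ that is positive exactly on $(0,1)$.
Fix also a smooth ramp from $-1$ to $3$ of unit duration, constant near its
ends.

Given $O_k$, take $p^\pm\in O_k$ from Lemma \ref{lem:collision}. Continue both
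scenarios after $T_k$ with $r\equiv(-1,0)$. The parameter then drops out of
the equations, so the two solutions coincide for $t\ge T_k$. The continued
signals are admissible, so this common solution stays in a ball of some
radius $R$. There is $T\in(0,1]$ such that no solution starting in this ball
leaves the ball of radius $R+1$ within time $T$, whatever $r$ and $\theta$
are.

Choose $a\in\B$ with $a^T(\theta^+-\theta^-)\ne0$. Keep $r=(-1,0)$ until a
time $t_1\ge T_k+1$, and then apply $\rho=\beta_0(t-t_1)a$. By Lemma
\ref{lem:error}, at least one of the two solutions satisfies
\begin{equation}\label{kappa}
\int_{t_1}^{t_1+1}x_1^2\ge\kappa,
\end{equation}
where $\kappa\in(0,1]$ \emph{does not depend on $t_1$}. On the other hand,
$0<x_2(t_1)\le Re^{-(t_1-T_k)}$. Choose $t_1$ so large that Lemma
\ref{lem:amplify} applies with this $\kappa$ and interval length $2$. Raise
$r_0$ to $3$ along the ramp on $[t_1+1,t_1+2]$. Hold it there until $x_2=1/2$;
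the function $x_2$ is the same for both solutions. Then lower $r_0$ along the
reversed ramp and wait for one unit of time. This defines block $k+1$.

One of the scenarios $(p^\pm,a)$ has $x_2=1/2$ and $x_3\ge1$ at a time in this
block. By continuous dependence, a small ball $O_{k+1}$ around that scenario
satisfies (a) and (b).

By (a) and compactness there is a sequence $(\theta,\xi,a_1,a_2,\dots)$ whose
truncations lie in all the sets $O_k$. Its command signal consists of
constants, translates of the two ramps, and bounded multiples of translates of
$\beta_0$. It is therefore smooth, with every derivative bounded. By (b), the
corresponding solution is at distance more than $1/4$ from $\Omega^*$ at
arbitrarily large times. This contradiction proves statement 1).

For statement 2), use the same construction up to \eqref{kappa}. Choose $t_1$
so that $(k+1)b(t)<\sqrt\kappa$ for all $t\ge t_1$, and end the block at
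$t_1+2$. Then (b) can be replaced by the condition that $|x_1(t)|>(k+1)b(t)$
at some time in block $k+1$. For the limiting scenario $x_1$ is not $O(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:aut}]
We generate the command signal inside the plant by an irrational flow on a
torus with two stopping points. Put
\[
y(\vartheta,\varepsilon)=
\big(e^{\mathrm i\vartheta},\,e^{\mathrm i(\sqrt2\vartheta+\varepsilon)}\big)
\in\mathbb C^2,\qquad y_A=y(0,0),\qquad y_B=y(1,0),
\]
and $h(y)=|y-y_A|^2|y-y_B|^4$. Append to \eqref{hard}, with $d=1$, the
equations
\[
\dot y_j=(1-|y_j|^2)y_j+\mathrm i\sqrt j\,h(y)\,y_j,\qquad j=1,2 .
\]
Let $r=r(y)$ be a smooth map into $[-1,3]\times[0,1]$ that is constant outside
a compact set, equals $(-1,0)$ near $y_A$, and equals $(3,1)$ near $y_B$. By
Theorem \ref{th:lower}, this autonomous plant satisfies both assumptions with
target $\Omega^*\times\{|y_1|,|y_2|\le1\}$. On the invariant torus
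$|y_1|=|y_2|=1$ the motion is $\dot\vartheta=h$, $\dot\varepsilon=0$.

Suppose that a regulator works from all initial states. The points
$(x,y,z,\theta)$ with $x_2,x_3>0$, $y$ on the torus and $|\theta|<1$ form a
forward invariant manifold. For $k=1,2,\dots$, consider the points of this
manifold whose solutions are bounded by $k$ and satisfy $\min(x_2,x_3)\le1/4$
for $t\ge k$. These sets are closed and cover the manifold. By Baire's theorem
one of them has interior. Moving this interior by the flow, we obtain a
nonempty open set $O$ whose solutions are uniformly bounded and satisfy
\begin{equation}\label{trap}
\min(x_2,x_3)\le1/4\qquad\text{for all }t\ge0 .
\end{equation}

Choose $c\in(0,1/4)$ so that $r=(-1,0)$ for $|\vartheta|,|\varepsilon|\le c$,
and $r=(3,1)$ for $|\vartheta-1|,|\varepsilon|\le c$. The half-line
$\{y(\vartheta,0):\vartheta<0\}$ is dense in the torus, and the flow carries
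its points to $y_A$. After moving $O$ further, we may assume that it contains
a point with $y=y(\vartheta_0,0)$, where $-c<\vartheta_0<0$. There are then
fixed $x,z$ and $\theta^+\ne\theta^-$ such that
$(x,y(\vartheta_0,\varepsilon),z,\theta^\pm)\in O$ for all small
$\varepsilon>0$.

The two solutions have the same $(x,y,z)$ until the time $t_1$ at which
$\vartheta=c$. Near $y_A$, the function $h$ is comparable to
$\vartheta^2+\varepsilon^2$. Hence $t_1$ is comparable to $1/\varepsilon$, and
$x_2(t_1)$ is comparable to $e^{-t_1}$. Next, $\vartheta$ reaches $1-c$ before
time $t_1+T-1$, for some $T$ independent of $\varepsilon$. Near $y_B$, the
function $h$ is comparable to $((\vartheta-1)^2+\varepsilon^2)^2$. So
$r=(3,1)$ then holds for a time comparable to $\varepsilon^{-3}$.

In particular, $\int_{t_1}^t\rho\ge1/2$ for $t\in[t_1+T-1/2,\,t_1+T]$. Lemma
\ref{lem:error}, with $y$ among the other states, shows that one of the
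solutions has $\int_{t_1}^{t_1+T}x_1^2\ge\kappa$, with $\kappa\in(0,1]$
independent of $\varepsilon$. The time for which Lemma \ref{lem:amplify} needs
$r_0=3$ is $O(1/\varepsilon)$. For small $\varepsilon$ that lemma therefore
applies, and gives a time at which $x_2=1/2$ and $x_3\ge1$. This contradicts
\eqref{trap}.
\end{proof}

The last plant also bears on Theorem 2 of \citet{TEL}, which assumes a finite
$L_2\to L_\infty$ gain of the nominal system and does not restrict the initial
state of the regulator. The damping terms bound the response of our nominal
system to an additive input by an affine function of the $L_2$ norm of that
input. All its $\omega$-limit sets lie in the target. The convergence claim of
that theorem therefore needs a further hypothesis. The invariance principle
yields a limit set that is invariant for the nominal flow, but such a set need
not lie in the closure of the union of the nominal $\omega$-limit sets.

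\section{Conclusion}

For constant matched parameters that enter linearly and lie in a known ball,
attractivity of the target is enough for adaptive regulation. The regulator
uses no Lyapunov function, no excitation condition and no description of the
target. Its memory $d(d+1)/2$ is optimal over plants with a command signal,
and for one input its order is optimal to within two states. In particular, no
scheme in our class with $O(n+d)$ equations can solve the problem for all such
plants.

The lower bounds concern time-invariant differential equations with bounded
states. They do not cover resets, sliding modes or gains that grow without
bound. The upper bound assumes exact measurements. We have not determined the
least memory for autonomous plants, whose future regressors can in principle
be predicted from the state. Nor have we treated parameters generated by a
nonlinear exosystem, which \citet{TEL} allow.

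\end{document}
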